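# A Random Inertial Projection Method and Fictitious Play for Variational Inequalities That Are Monotone up to Unknown Pointwise Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities on a product of bounded closed convex sets in real Hilbert spaces. Each block of the cost operator is a block of a hidden monotone operator, multiplied by its own unknown positive function. These functions may be discontinuous and unbounded, and the Minty condition may fail under every constant rescaling of the blocks. If the hidden operator has a Lipschitz derivative, a projection method with random inertia reduces its gap function at the rate $O(n^{-1/4}\log n)$, in expectation and almost surely. The bound is independent of the weights, the dimension and the number of blocks. If the hidden operator is only Lipschitz continuous, generalized fictitious play has the dimension-free rate $O(1/\log n)$. In infinite dimensions, this second rate is optimal among deterministic methods that see only best replies. We also show that no deterministic method makes the iterates converge to a solution on the whole class.

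**Keywords:** variational inequalities; monotone games; unknown weights; inertial projection method; fictitious play; rate of convergence

## 1. Introduction

Let $H=H_1\times\dots\times H_m$ be a product of real Hilbert spaces, let $\Omega=\Omega_1\times\dots\times\Omega_m\subset H$ be nonempty, closed and convex, and let $A=(A_1,\dots,A_m):\Omega\to H$. The Variational Inequality Problem (VIP) is to

$$\text{find } x^*\in\Omega\quad\text{such that}\quad\langle Ax^*,u-x^*\rangle\ge0\quad\forall u\in\Omega.\tag{1}$$

We write $\mathcal S$ for its solution set. In a game, $\Omega_i$ is the strategy set of player $i$ and $A_i$ is the gradient of that player's loss. The operator $A$ is called

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in\Omega$;
2. *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
3. *monotone up to pointwise weights* if there are a monotone $M:\Omega\to H$ and functions $g_i:\Omega\to(0,\infty)$ with

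$$A_ix=g_i(x)\,M_ix\qquad(x\in\Omega,\ i=1,\dots,m).\tag{2}$$

The standard methods for (1) descend from the extragradient method [1] and from He's projection and contraction method [2]:

$$\begin{cases}y_n=P_\Omega(x_n-\beta Ax_n),\\ \Theta_n=x_n-y_n-\beta(Ax_n-Ay_n),\\ x_{n+1}=x_n-\eta\,\dfrac{\langle x_n-y_n,\Theta_n\rangle}{\|\Theta_n\|^2}\,\Theta_n.\end{cases}$$

Jolaoso and Aphane [3] combined this scheme with inertia, a line search and a viscosity step to treat pseudomonotone problems. Their basic estimate, like the polynomial-time algorithm of Anagnostides et al. [4], rests on the Minty condition

$$\langle Ay,y-x^*\rangle\ge0\quad\forall y\in\Omega.\tag{3}$$

Pseudomonotonicity survives multiplication of $A$ by one positive function. In a game, however, each player has a separate scale. The first test problem of [3], a Nash–Cournot market with firm-specific price slopes, already shows the difference: it satisfies (2) but need not be pseudomonotone (Example 1). Its weights are constant, a case studied by Rosen [5] and Konnov [6]. Once the players have nonlinear utilities for their payoffs, the weights depend on $x$. The equilibria do not change, but three difficulties appear:

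(i) condition (3) may fail under every constant rescaling of the blocks (Example 2);

(ii) the lengths $\|A_ix\|$ carry no information, so even the direction of $Mx$ is unknown;

(iii) $A$ need not be continuous, so a line search need not terminate.

One classical method ignores the weights, namely fictitious play:

$$y_{n+1}\in\operatorname*{argmin}_{u\in\Omega}\langle Ax_n,u\rangle,\qquad x_{n+1}=x_n+\frac{y_{n+1}-x_n}{n+1}.\tag{4}$$

For matrix games, Robinson [7] proved its convergence. Shapiro [8] gave a rate whose exponent deteriorates with the dimension, and Daskalakis and Pan [9] showed that such deterioration occurs under adversarial tie-breaking. Hammond [10] proposed (4) for variational inequalities, and Hough [11] proved asymptotic convergence for monotone $C^1$ operators in finite dimensions. Chen and Mazumdar [12] obtained a polynomial rate for a regularized variant, which uses the lengths of the operator values.

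This paper shows that the class (2) can be solved at rates that depend on neither the weights nor the dimension. For bounded $\Omega$, the contributions are as follows.

- If $M$ has a Lipschitz derivative, a projection method with random inertia has gap $O(n^{-1/4}\log n)$ (Theorem 1). Each iteration uses one evaluation of $A$ and one projection. To our knowledge, this is the first polynomial dimension-free bound for the class (2).
- If $M$ is only Lipschitz continuous, method (4) has gap $O(1/\log n)$ (Theorem 2). No compactness is needed, and the rate appears to be new even when $A=M$.
- In infinite dimensions, no deterministic method that sees only best replies improves the order $1/\log n$ (Theorem 3).
- No deterministic method produces iterates that converge to a solution on the whole class, even in the plane (Theorem 4).

Several ingredients are borrowed. The gap is a known Lyapunov function for continuous best-reply dynamics [13]. Our random coefficients are those of the Bayesian bootstrap [14]. Stabilizing a best reply by noise is the idea of the perturbed leader [15], and resampling the history for this purpose appears in [16,17]. The summation in Lemma 6 adapts the AdaGrad argument [18]. Theorem 3 combines the logarithmic growth of triangular truncation [19] with a resisting oracle [20].

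## 2. Preliminaries

The letter $C$ denotes absolute constants, which may change from line to line. A subscript $i$ denotes the block in $H_i$. We use the following conditions.

**(C1)** Each $\Omega_i$ is nonempty, closed and convex, with diameter at most $D_i\in(0,\infty)$. We put $D=(\sum_iD_i^2)^{1/2}$.

**(C2)** $A$ satisfies (2) with $M$ monotone on $\Omega$.

**(C3)** $M$ is $L$-Lipschitz continuous on $\Omega$.

**(C4)** $M$ extends to a Fréchet differentiable map near $\Omega$, with $\|M'(x)\|\le L$ and $\|M'(x)-M'(y)\|\le\Lambda\|x-y\|$ for $x,y\in\Omega$.

Set

$$B_0=\sup_{x\in\Omega}\|Mx\|+LD,\qquad B=B_0+\Lambda D^2,\qquad\mathcal G(x)=\max_{u\in\Omega}\langle Mx,x-u\rangle .$$

The gap $\mathcal G(x)$ is the sum of the nonnegative block gaps $\max_{u_i\in\Omega_i}\langle M_ix,x_i-u_i\rangle$. Hence the corresponding gap of $A$ is at most $\max_ig_i(x)\,\mathcal G(x)$.

**Lemma 1.** *Assume (C1)–(C3).*

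*(i) $\mathcal S=\{x\in\Omega:\mathcal G(x)=0\}\neq\emptyset$.*

*(ii) The functions $x\mapsto\langle Mx,x-u\rangle$, for $u\in\Omega$, and $\mathcal G$ are $B_0$-Lipschitz on $\Omega$.*

*(iii) If $\mathcal G(x_n)\to0$, then every weak cluster point of $\{x_n\}$ lies in $\mathcal S$.*

*(iv) If $M$ is $\mu$-strongly monotone and $x^*\in\mathcal S$, then $\mu\|x-x^*\|^2\le\mathcal G(x)$ on $\Omega$.*

**Proof.** On a product set, (1) splits into one inequality per block, so $A$ and $M$ have the same solutions. A continuous monotone VIP on a bounded closed convex set is solvable, and its solutions are exactly the points $x^*\in\Omega$ with $\langle Mu,u-x^*\rangle\ge0$ for all $u\in\Omega$ [21]. This gives (i). It also gives (iii), because $\langle Mu,x_n-u\rangle\le\mathcal G(x_n)$. Part (ii) follows from the triangle inequality, and (iv) from $\langle Mx-Mx^*,x-x^*\rangle\le\langle Mx,x-x^*\rangle$. □

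Let $U_1,U_2,\dots$ be independent exponential variables of mean one, and let $S_n=U_1+\dots+U_n$. The vector $(U_k/S_n)_{k\le n}$ is uniform on the simplex and independent of $S_n$. For fixed $y_1,\dots,y_n\in\Omega$, we call $w=S_n^{-1}\sum_{k\le n}U_ky_k$ a *random mixture* of these points. Its mean is $x=\frac1n\sum_{k\le n}y_k$.

**Lemma 2.** *(i) $\mathbb E\|w-x\|^4\le12D^4/n^2$.*

*(ii) The variable $\beta=U_{n+1}/S_{n+1}$ is independent of $w$, and $w+\beta(y_{n+1}-w)$ is a random mixture of $y_1,\dots,y_{n+1}$. Moreover, $b=(n+1)\beta$ satisfies $\mathbb Eb=1$ and $\mathbb Eb^k\le k!$.*

**Proof.** We have $S_n(w-x)=\sum_k(U_k-1)(y_k-x)$. Expanding the fourth power and using $\mathbb E(U_k-1)^4=9$ bounds the fourth moment of this vector by $12n^2D^4$. Since $S_n$ is independent of $w$ and $\mathbb ES_n^4\ge n^4$, part (i) follows. For (ii), $\beta$ is a function of $(S_n,U_{n+1})$, and it has the Beta$(1,n)$ law, whose $k$th moment is $k!/((n+1)\cdots(n+k))$. □

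**Lemma 3** ([22], Lemma 5.5). *A log-concave probability density on $\mathbb R$ with variance $v^2$ is bounded by $1/v$.*

The next lemma says that an affine image of a random mixture is rarely close to zero, in any dimension.

**Lemma 4.** *Let $T$ be a bounded linear map from $H$ into a Hilbert space, and let $p$ be a vector of that space. Put*

$$Z=(n+1)\big(p+T(w-x)\big),\qquad s^2=\sum_{k\le n}\|T(y_k-x)\|^2 .$$

*If $s>0$, then for all $r\ge0$,*

$$\mathbb P(\|Z\|\le r)\le\frac{Cr}s,\qquad\mathbb E\|Z\|^{-2/3}\le Cs^{-2/3},\qquad\mathbb E\min\Big\{1,\frac r{\|Z\|}\Big\}\le\frac1{n+1}+\frac{Cr}s\log(n+1).$$

**Proof.** Put $v_k=p+T(y_k-x)$, $V=\sum_kU_kv_k$ and $\sigma^2=\sum_k\|v_k\|^2\ge s^2$. Let $\gamma$ be an independent standard Gaussian vector in the span of the $v_k$, and let $\sigma_\gamma^2=\sum_k\langle\gamma,v_k\rangle^2$. Then $\mathbb E\sigma_\gamma^2=\sigma^2$ and $\mathbb E\sigma_\gamma^4\le3\sigma^4$. By the Paley–Zygmund inequality, the event $F=\{\sigma_\gamma^2\ge\sigma^2/2\}$ has probability at least $1/12$.

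Given $V$ with $\|V\|\le r$, the probability that $|\langle\gamma,V\rangle|>5r$ is at most $1/25$. Given $\gamma\in F$, the variable $\langle\gamma,V\rangle$ is log-concave with variance $\sigma_\gamma^2$. Lemma 3 therefore yields

$$\Big(\frac1{12}-\frac1{25}\Big)\mathbb P(\|V\|\le r)\le\mathbb P\big(F,\ |\langle\gamma,V\rangle|\le5r\big)\le\frac{10\sqrt2\,r}\sigma .$$

Now $V=S_nZ/(n+1)$, where $S_n$ is independent of $Z$ and $\mathbb P(S_n\le2n)\ge1/2$. Hence $\mathbb P(\|Z\|\le r)\le2\,\mathbb P(\|V\|\le2r)\le Cr/s$.

The two expectations equal $\int_0^\infty\mathbb P(\|Z\|<t^{-3/2})\,dt$ and $\int_0^1\mathbb P(\|Z\|<r/t)\,dt$. Splitting these integrals at $s^{-2/3}$ and at $1/(n+1)$, respectively, gives the other bounds. □

## 3. Results

For $p_i\in H_i$, write $\widehat p_i=p_i/\|p_i\|$, with $\widehat0=0$.

---

**Algorithm 1: Random inertial projection method**

**Initialization:** Choose $c\in\Omega$. Set $x_1=y_1=c$ and $\rho_n=n^{1/4}$.

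**Step 1:** Draw $(\pi_1,\dots,\pi_n)$ uniformly from the simplex, independently of the past, and set $w_n=\sum_{k\le n}\pi_ky_k$.

**Step 2:** Compute $y_{n+1}=Y_n(Aw_n)$, where
$$Y_n(p)_i=P_{\Omega_i}\big(c_i-\rho_nD_i\,\widehat p_i\big),\qquad i=1,\dots,m.$$

**Step 3:** Set $x_{n+1}=x_n+\dfrac{y_{n+1}-x_n}{n+1}$.

---

**Remark 1.** Step 1 is a multi-step inertial extrapolation with random coefficients of mean zero:

$$w_n=x_n+\sum_{k=2}^n\Big((k-1)\pi_k-\sum_{j<k}\pi_j\Big)(x_k-x_{k-1}).$$

It requires storing the past points, and it never leaves $\Omega$. The method does not use $L$, $\Lambda$ or the weights. Since $Y_n(Aw)=Y_n(Mw)$, the weights need not even be measurable.

In Lemmas 5 and 6 we assume (C1)–(C4). The analysis uses a regularized gap whose penalty scales with each block of $M$:

$$\mathcal G_n(w)=\max_{u\in\Omega}\Big\{\langle Mw,w-u\rangle-\sum_i\frac{\|M_iw\|}{2\rho_nD_i}\|u_i-c_i\|^2\Big\}.\tag{5}$$

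Completing the square shows that the maximum is attained at $u=Y_n(Mw)$. The penalty is at most $BD/(2\rho_n)$, and

$$\mathcal G\le\mathcal G_n+\frac{BD}{2\rho_n},\qquad\mathcal G_{n+1}\le\mathcal G_n+\frac{BD}2\Big(\frac1{\rho_n}-\frac1{\rho_{n+1}}\Big).\tag{6}$$

Since projections are nonexpansive,

$$\|Y_n(p)_i-Y_n(p')_i\|\le D_i\min\Big\{1,\frac{2\rho_n\|p_i-p_i'\|}{\|p_i\|}\Big\},\tag{7}$$

where the minimum is read as $1$ if $p_i=0$.

Fix $n$ and freeze $y_1,\dots,y_{n+1}$. Let $w,\beta,b$ be as in Lemma 2, built from auxiliary exponential variables independent of the algorithm. Let $\mathsf E$ denote expectation over these auxiliary variables only. Put

$$x=x_n,\quad y=y_{n+1},\quad J=M'(x_n),\quad a=J(y-x),$$

$$w'=w+\beta(y-w),\quad z=Y_n(Mw),\quad z'=Y_n(Mw'),$$

$$\Phi_n=\mathsf E\,\mathcal G_n(w),\qquad R_n=\mathsf E\big[b\,\langle a,z-z'\rangle\big].$$

By Lemma 2(ii), $\Phi_{n+1}=\mathsf E\,\mathcal G_{n+1}(w')$. With $\tau=\|w-x\|/D+\beta$, integrating $M'$ along $[w,w']$ gives

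$$Mw'-Mw=\beta(a+f),\qquad\|f\|\le\Lambda D\big(\|w-x\|+\beta D\big)+L\|w-x\|\le B\tau.\tag{8}$$

Both $\|a\|$ and $\|a+f\|$ are at most $LD\le B$.

**Lemma 5.** *There are martingale differences $\xi_{n+1}$, with $|\xi_{n+1}|\le BD$, such that*

$$(n+1)\Phi_{n+1}\le n\Phi_n+\xi_{n+1}+R_n+CBD\,n^{-1/4}.$$

**Proof.** The point $z'$ is optimal in (5) at $w'$ and admissible at $w$. Using (8) and $\|w'-x\|\le D\tau$, we get

$$\begin{aligned}\mathcal G_n(w')-\mathcal G_n(w)&\le\langle Mw'-Mw,w-z'\rangle+\beta\langle Mw',y-w\rangle+\frac D{2\rho_n}\|Mw'-Mw\|\\&\le\beta\Big[\langle a,x-z\rangle+\langle a,z-z'\rangle+\langle Mx,y-x\rangle+3BD\tau+\frac{BD}{2\rho_n}\Big].\end{aligned}$$

Let $\bar y=\mathsf Ez\in\Omega$. This is also the conditional mean of $y_{n+1}$ given $y_1,\dots,y_n$. By Lemma 2, $b$ is independent of $z$ and $\mathsf E[b\tau]\le Cn^{-1/2}$. Multiply by $n+1$, take expectations and apply (6):

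$$(n+1)(\Phi_{n+1}-\Phi_n)\le\langle a,x-\bar y\rangle+\langle Mx,y-x\rangle+R_n+CBD\,n^{-1/4}.\tag{9}$$

Define $\xi_{n+1}=\langle J(y-\bar y),x-\bar y\rangle+\langle Mx,y-\bar y\rangle$. It has conditional mean zero, and $|\xi_{n+1}|\le BD$. The first two terms on the right of (9) add up to

$$\xi_{n+1}-\langle J(\bar y-x),\bar y-x\rangle-\langle Mx,x-\bar y\rangle .$$

Monotonicity of $M$ gives $\langle J(\bar y-x),\bar y-x\rangle\ge0$. Finally, Lemmas 1(ii) and 2(i) give

$$\Phi_n\le\mathsf E\langle Mw,w-z\rangle\le\langle Mx,x-\bar y\rangle+CBD\,n^{-1/2}.$$

Substituting these facts into (9) proves the lemma. □

The term $R_n$ measures the instability of the normalization near $M_iw=0$. A step that changes $M_i$ substantially also increases the variance of $M_i$ at later query points, and this makes later steps more stable. The next lemma quantifies that effect.

**Lemma 6.** *Along every run of Algorithm 1, $\sum_{n<N}R_n\le CBD\,N^{3/4}\log(N+1)$.*

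**Proof.** Write $J_n=M'(x_n)$ and $a_n=J_n(y_{n+1}-x_n)$. Put

$$s_{n,i}^2=\sum_{k\le n}\big\|(J_n(y_k-x_n))_i\big\|^2,\qquad t_{n,i}=\frac{\|a_{n,i}\|^2}{\max\{s_{n,i},\|a_{n,i}\|\}},$$

with $t_{n,i}=0$ if $a_{n,i}=0$. We first show that

$$\sum_{n<N}\sum_iD_it_{n,i}\le CBD\sqrt N.\tag{10}$$

The updating formula for a sample variance gives

$$\sum_{k\le n+1}\big\|(J_n(y_k-x_{n+1}))_i\big\|^2=s_{n,i}^2+\frac n{n+1}\|a_{n,i}\|^2 .$$

Let $\delta_{n,i}^2=\sum_{k\le n+1}\|((J_{n+1}-J_n)(y_k-x_{n+1}))_i\|^2$. By the triangle inequality,

$$s_{n+1,i}+\delta_{n,i}\ge\sqrt{s_{n,i}^2+\tfrac12\|a_{n,i}\|^2}\ge s_{n,i}+\tfrac16t_{n,i}.$$

Since $\|J_{n+1}-J_n\|\le\Lambda D/(n+1)$, the Cauchy–Schwarz inequality gives $\sum_iD_i\delta_{n,i}\le\Lambda D^3/\sqrt{n+1}$. Likewise $\sum_iD_is_{N,i}\le LD^2\sqrt N$. Telescoping proves (10).

Now fix $n$ and drop it from $a_{n,i}$, $s_{n,i}$ and $t_{n,i}$. Put

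$$Z=(n+1)\big(Mx+J(w-x)\big),\qquad e=(n+1)Mw-Z,$$

so that $\|e\|\le\frac12(n+1)\Lambda\|w-x\|^2$. By (7) and (8),

$$R_n\le\sum_iD_i\|a_i\|\,\theta_i,\qquad\theta_i=\mathsf E\Big[b\min\Big\{1,\frac{2\rho_nb\|a_i+f_i\|}{\|Z_i+e_i\|}\Big\}\Big]\le1.$$

Let $W_i=2\|e_i\|+4\rho_nb\|f_i\|$ and $\varepsilon_{n,i}=(\mathsf E[b^4W_i^2])^{1/2}$. Lemma 2 and (8) yield

$$\sum_i\varepsilon_{n,i}^2\le C\Lambda^2D^4+\frac{C\rho_n^2B^2}{n}\le CB^2,\qquad\text{hence}\qquad\sum_iD_i\varepsilon_{n,i}\le CBD.\tag{11}$$

*Case I:* $s_i\le\|a_i\|$. Then $\|a_i\|\theta_i\le\|a_i\|=t_i$.

*Case II:* $s_i>\|a_i\|$. Then $t_i=\|a_i\|^2/s_i$, and Lemma 4 applies to $Z_i$. Distinguishing whether or not $\|e_i\|\ge\|Z_i\|/2$, we obtain

$$\theta_i\le\mathsf E\Big[b\min\Big\{1,\frac{W_i}{\|Z_i\|}\Big\}\Big]+\mathsf E\Big[b\min\Big\{1,\frac{4\rho_nb\|a_i\|}{\|Z_i\|}\Big\}\Big].$$

By $\min\{1,u\}\le\sqrt u$, Hölder's inequality and Lemma 4, the first term is at most

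$$\big(\mathsf E[b^4W_i^2]\big)^{1/4}\big(\mathsf E\|Z_i\|^{-2/3}\big)^{3/4}\le C\sqrt{\varepsilon_{n,i}/s_i}.$$

Since $b$ is independent of $Z_i$, the second term is at most

$$4\rho_n\,\mathsf E[b+b^2]\;\mathsf E\min\Big\{1,\frac{\|a_i\|}{\|Z_i\|}\Big\}\le C\rho_n\Big(\frac1{n+1}+\frac{\|a_i\|}{s_i}\log(n+1)\Big).$$

In both cases, therefore,

$$\|a_i\|\theta_i\le C\Big(\sqrt{t_i\,\varepsilon_{n,i}}+\rho_nt_i\log(n+1)+\frac{\rho_n\|a_i\|}{n+1}\Big).$$

Multiply by $D_i$ and sum over $i$ and $n<N$. By (10), (11) and Cauchy–Schwarz, the three sums are at most $CBD\,N^{3/4}$, $CBD\,N^{3/4}\log(N+1)$ and $CBD\,N^{1/4}$, respectively. □

We can now prove the main theorem.

**Theorem 1.** *Assume (C1)–(C4), and let $\{x_n\}$ be generated by Algorithm 1. There is an absolute constant $C$ such that, for every $n$,*

$$\mathcal G(x_n)\le CBD\,\frac{\log(n+1)}{n^{1/4}}\tag{12}$$

*with probability at least $1-e^{-\sqrt n/2}$. The same bound holds for $\mathbb E\,\mathcal G(x_n)$. Almost surely, (12) holds for all large $n$.*

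**Proof.** By (6) and Lemmas 1(ii) and 2(i), $\mathcal G(x_N)\le\Phi_N+CBD\,N^{-1/4}$. Also $\Phi_1\le BD$. Summing Lemma 5 and applying Lemma 6 gives

$$N\,\mathcal G(x_N)\le\sum_{n<N}\xi_{n+1}+CBD\,N^{3/4}\log(N+1).$$

The martingale on the right has mean zero. By the Azuma–Hoeffding inequality, it exceeds $BD\,N^{3/4}$ with probability at most $e^{-\sqrt N/2}$. These probabilities are summable, so the Borel–Cantelli lemma gives the last assertion. □

Lemma 1 turns this into statements about the iterates.

**Corollary 1.** *Under (C1)–(C4), almost surely every weak cluster point of $\{x_n\}$ solves (1). If the solution $x^*$ is unique, then $x_n\rightharpoonup x^*$ almost surely. If $M$ is $\mu$-strongly monotone, then $x_n\to x^*$ in norm almost surely, and*

$$\mathbb E\|x_n-x^*\|^2\le C\mu^{-1}BD\,n^{-1/4}\log(n+1).$$

We next drop (C4) and use a deterministic method.

---

**Algorithm 2: Generalized fictitious play**

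**Initialization:** Choose $x_1=y_1\in\Omega$.

**Iterative step:** Compute $y_{n+1}$ and $x_{n+1}$ by (4), breaking ties arbitrarily.

---

**Theorem 2.** *Assume (C1)–(C3), and let $\{x_n\}$ be generated by Algorithm 2. There is an absolute constant $C$ such that*

$$\mathcal G(x_n)\le\frac{CB_0D}{\log n}\qquad(n\ge2).$$

*In particular, every weak cluster point solves (1), and $\{x_n\}$ converges in norm if $M$ is strongly monotone.*

**Proof.** Since $\Omega$ is a product, $y_{k+1}$ also minimizes $\langle Mx_k,\cdot\rangle$ on $\Omega$. After a translation, assume $0\in\Omega$. Put

$$X_k=kx_k,\quad p_k=kMx_k,\quad Q_k=\langle p_k,x_k\rangle,\quad h_k=\min_{u\in\Omega}\langle p_k,u\rangle=\langle p_k,y_{k+1}\rangle,$$

all equal to zero for $k=0$. Then $X_k-X_{k-1}=y_k$ and $n\mathcal G(x_n)=Q_n-h_n$.

Let $q_k=p_k-p_{k-1}$. Since $\|x_k-x_{k-1}\|\le D/k$ for $k\ge2$, we have

$$\|y_k\|\le D,\quad\|q_k\|\le B_0,\quad|h_k-h_{k-1}|\le B_0D,\quad|Q_k-Q_{k-1}|\le2B_0D.\tag{13}$$

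*One window.* Let $0\le a<b$ be integers and $r=b-a$. For $a\le k<b$ we have $h_a\le\langle p_a,y_{k+1}\rangle$, so $h_k-h_a\ge\langle p_k-p_a,y_{k+1}\rangle$. Hence

$$\sum_{k=a}^{b-1}(h_k-h_a)\ge\sum_{a<j<l\le b}\langle q_j,y_l\rangle.\tag{14}$$

By monotonicity,

$$\begin{aligned}\sum_{a<j,l\le b}\langle q_j,y_l\rangle&=\langle p_b-p_a,X_b-X_a\rangle\\&=r(Q_b-Q_a)+ab\,\langle Mx_b-Mx_a,x_b-x_a\rangle\ \ge\ r(Q_b-Q_a),\end{aligned}\tag{15}$$

where the term with the factor $ab$ is absent if $a=0$. Combining (15) with twice (14) and bounding the diagonal terms gives

$$r(Q_b-Q_a)-2\sum_{k=a}^{b-1}(h_k-h_a)\le rB_0D+\sum_{a<j,l\le b}\operatorname{sgn}(j-l)\langle q_j,y_l\rangle.\tag{16}$$

*All windows of one length.* Fix $r\le n$ and sum (16) over $a=0,\dots,n-r$. For $u=Q$ or $u=h$, and $0\le t\le r$, the bounds (13) give

$$\sum_{a=0}^{n-r}(u_{a+t}-u_a)=\sum_{k=n-r+1}^{n-r+t}u_k-\sum_{k=0}^{t-1}u_k=tu_n+O(trB_0D).$$

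So the left sides of (16) add up to $r^2(Q_n-h_n)+rh_n+O(r^3B_0D)$, and $|h_n|\le nB_0D$.

A pair $(j,l)$ lies in exactly $(r-|j-l|)_+$ integer windows of length $r$. At most $2r$ windows meet $\{1,\dots,n\}$ without being contained in it. Including their pairs from $\{1,\dots,n\}$ changes the sum by at most $2r^3B_0D$. Dividing by $r^2$, we obtain

$$n\mathcal G(x_n)\le C\Big(\frac nr+r\Big)B_0D+\sum_{j,l=1}^n\kappa_r(j-l)\langle q_j,y_l\rangle,\qquad\kappa_r(t)=\frac{\operatorname{sgn}(t)\,(r-|t|)_+}{r^2}.\tag{17}$$

*All dyadic lengths.* Let $0<|\theta|\le\pi$. The Fourier series of $\kappa_r$ at $\theta$ has modulus

$$\frac2{r^2}\Big|\sum_{t=1}^r(r-t)\sin t\theta\Big|\le2\min\Big\{r|\theta|,\frac\pi{r|\theta|}\Big\}.$$

The first bound uses $|\sin t\theta|\le t|\theta|$. The second uses summation by parts and $|\sum_{t\le k}\sin t\theta|\le\pi/|\theta|$.

Let $\nu=\lfloor\log_2n\rfloor$ and $\kappa=\kappa_2+\kappa_4+\dots+\kappa_{2^\nu}$. Summing two geometric series shows that the Fourier series of $\kappa$ is bounded by $4+4\pi$, whatever the value of $\nu$. Parseval's identity for Hilbert-valued sequences then gives

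$$\Big|\sum_{j,l=1}^n\kappa(j-l)\langle q_j,y_l\rangle\Big|\le C\Big(\sum_j\|q_j\|^2\Big)^{1/2}\Big(\sum_l\|y_l\|^2\Big)^{1/2}\le CnB_0D.$$

Add (17) over $r=2,4,\dots,2^\nu$. Since $\sum_r(n/r+r)\le3n$, we get $\nu\,n\,\mathcal G(x_n)\le CnB_0D$. The remaining assertions follow from Lemma 1. □

To show that the logarithm is sharp, we define a *best-reply method*. It is given a unit vector belonging to $\Omega$. It learns about $M$ and $\Omega$ only by submitting points $w\in H$ and receiving a minimizer of $\langle Mw,\cdot\rangle$ on $\Omega$. This covers (4) with any stepsizes and any inertial terms computed from the past replies.

**Theorem 3.** *Let $H$ be infinite dimensional and $m=1$. For every deterministic best-reply method making $n$ queries, there are a polytope $\Omega$ in the unit ball, a skew-adjoint linear operator $M$ of norm one, and valid answers to the queries, such that the output $x$ either lies outside $\Omega$ or satisfies*

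$$\mathcal G(x)\ge\frac1{2+\log(n+3)}.$$

**Proof.** Take the even number $N\in\{n+2,n+3\}$ and the $N\times N$ matrix $\Sigma_{lj}=\operatorname{sgn}(j-l)$. The vectors $(\zeta^j)_j$ with $\zeta^N=-1$ are orthogonal eigenvectors of $\Sigma$, with nonzero eigenvalues $(1+\zeta)/(1-\zeta)$. So $|\Sigma|=(\Sigma^T\Sigma)^{1/2}$ is invertible, and all its diagonal entries equal

$$\lambda=\frac1N\sum_{t=1}^N\Big|\cot\frac{(2t-1)\pi}{2N}\Big|\le\frac4\pi\sum_{t=1}^{N/2}\frac1{2t-1}\le2+\log N.$$

The columns $v_1,\dots,v_N$ of $\lambda^{-1/2}|\Sigma|^{1/2}$ are linearly independent unit vectors. The matrix $K=\Sigma|\Sigma|^{-1}$ is skew-symmetric and orthogonal, and

$$\langle Kv_j,v_l\rangle=\operatorname{sgn}(j-l)/\lambda.\tag{18}$$

Let $f_1,\dots,f_N$ be the Gram–Schmidt basis obtained from the $v_j$. We build a linear isometry $E:\mathbb R^N\to H$ during the run, and set $\Omega=\operatorname{conv}\{Ev_j\}$ and $M=EKE^*$.

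Let $Ef_1$ be the starting point. When the $k$th query $w_k$ arrives, choose a unit vector $Ef_{k+1}$ orthogonal to $Ef_1,\dots,Ef_k$ and to $w_1,\dots,w_k$. Treat the output as $w_{n+1}$, and choose any remaining $Ef_j$ orthogonal to all earlier vectors. Then $E^*w_k\in\operatorname{span}\{v_1,\dots,v_k\}$, and this vector is already determined at time $k$.

By (18), the numbers $\langle Mw_k,Ev_l\rangle$ coincide for all $l>k$. So the least minimizing index $l$ is at most $k+1$, and we answer with $Ev_l$, which is already defined.

If the output $x$ lies in $\Omega$, linear independence forces $x\in\operatorname{conv}\{Ev_1,\dots,Ev_{n+1}\}$. Since $\langle Mx,x\rangle=0$, equation (18) gives $\mathcal G(x)\ge-\langle Mx,Ev_N\rangle=1/\lambda$. □

Viscosity methods such as that of [3] are designed to converge to one solution even when there are many. With pointwise weights, no deterministic method can guarantee this.

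**Theorem 4.** *Let $\Omega=[0,1]\times[0,1]$, with two scalar blocks. No deterministic method that makes finitely many evaluations of $A$ per iteration converges to a point of $\mathcal S$ for every $A$ satisfying (C2)–(C4).*

**Proof.** We maintain an open interval $I$ and a smooth function $\varphi:\mathbb R\to[0,1]$ that has a constant value $\nu\in\{0,1\}$ on $I$. Initially $I=(0,1)$ and $\varphi=0$. To *shrink* $I$ means to replace it by an open interval of at most half the length whose closure lies in $I$.

At a query $(s,t)$, shrink $I$ so that its closure omits $s$. Answer $(\pm1,\,t-\varphi(s))$, with the plus sign when $s$ lies to the right of $I$.

Whenever an iterate has second coordinate within $1/4$ of $\nu$, make a *switch*. This alters $\varphi$ on a compact subset of $I$ and shrinks $I$, so that the constant value becomes $1-\nu$. Earlier answers are unaffected. Let $s^*$ belong to all the intervals.

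*Case I: finitely many switches.* The answers are those of $A(s,t)=(\operatorname{sgn}(s-s^*),\,t-\varphi(s))$. This operator satisfies (2) with

$$M(s,t)=\big(s-s^*,\ \eta\,(t-\varphi(s))\big),$$

which is smooth, and monotone if $\eta>0$ and $\eta\sup|\varphi'|^2\le4$. The only solution is $(s^*,\nu)$, and all late iterates are at distance at least $1/4$ from it.

*Case II: infinitely many switches.* The iterates do not converge, so it remains to exhibit the instance. The limiting function $\varphi$ is smooth away from $s^*$. Sum bump functions supported away from $s^*$, with rapidly decreasing positive coefficients. This gives a smooth $\chi\ge0$ vanishing only at $s^*$, such that $\chi\varphi$ extends smoothly by zero and $|\chi'|,|(\chi\varphi)'|\le1/2$. Put

$$M(s,t)=\big(s-s^*,\ \chi(s)^2(t-\varphi(s))\big).$$

This map is smooth. On $\Omega$ we have $|\partial_sM_2|\le\frac32\chi$ and $\partial_tM_2=\chi^2$, so $M$ is monotone. Define $A$ as in Case I for $s\ne s^*$, and as zero for $s=s^*$. Then (2) holds, and all the answers are values of $A$. □

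## 4. Application

Consider a game in which player $i$ minimizes a differentiable loss $f_i$ over $\Omega_i$. The game is *monotone* if $M=(\nabla_if_i)_i$ is monotone. Suppose that the players actually minimize

$$F_i(x)=\phi_i\big(f_i(x),x_{-i}\big),$$

where $x_{-i}$ lists the other players' strategies and $\phi_i$ has a positive derivative in its first argument. Neither $f_i$ nor $\phi_i$ is known to the algorithm.

**Theorem 5.** *Assume that $\Omega$ satisfies (C1), and that $M=(\nabla_if_i)_i$ is monotone and satisfies (C3) and (C4). Then the games $(f_i)$ and $(F_i)$ have the same Nash equilibria, and Algorithm 1 applied to $A=(\nabla_iF_i)_i$ satisfies*

$$\mathbb E\sum_{i=1}^m\Big(f_i(x_n)-\min_{u_i\in\Omega_i}f_i(u_i,x_{n,-i})\Big)\le CBD\,\frac{\log(n+1)}{n^{1/4}}.$$

**Proof.** Increasing transformations preserve best responses. The chain rule gives (2) with $g_i(x)=\partial_1\phi_i(f_i(x),x_{-i})$. Monotonicity makes each $f_i$ convex in its own variable, so the sum is at most $\mathcal G(x_n)$. Now apply Theorem 1. □

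Theorem 2 also gives a bound for the original form of fictitious play.

**Corollary 2.** *Consider a zero-sum matrix game with entries $\langle\alpha_j,\beta_k\rangle$, where $\alpha_j,\beta_k$ are vectors of norm at most $R$. After $n\ge2$ rounds of simultaneous fictitious play, the duality gap is at most $CR^2/\log n$, for any number of strategies and any tie-breaking.*

**Proof.** Apply Theorem 2 to $M(u,v)=(v,-u)$ on $\operatorname{conv}\{\alpha_j\}\times\operatorname{conv}\{\beta_k\}$. Here $\mathcal G$ is the duality gap and $B_0,D\le CR$. □

## 5. Examples

**Example 1.** In the Nash–Cournot model of [3], firm $l$ operates the units $j\in I_l$, with outputs $u_j$ and convex costs $c_j$. Put $t_l=\sum_{j\in I_l}u_j$ and $t=\sum_lt_l$. Firm $l$ faces the price $\alpha-\delta_lt$, where $\delta_l>0$. Its loss gradient has entries

$$(Au)_j=c_j'(u_j)-\alpha+\delta_l(t+t_l),\qquad j\in I_l.$$

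Take two single-unit firms with strategy sets $[1,30]$, $\alpha=100$, slopes $(1,15)$ and constant marginal costs $(94,10)$. Then $A$ vanishes at $u^*=(2,2)$, while $\langle Au,u-u^*\rangle=-1/2$ at $u=(4,3/2)$. So $A$ is not pseudomonotone.

In general, dividing block $l$ by $\delta_l$ gives the gradient of the convex function

$$\sum_l\frac1{\delta_l}\sum_{j\in I_l}\big(c_j(u_j)-\alpha u_j\big)+\frac12t^2+\frac12\sum_lt_l^2 .$$

Thus Theorem 5 applies when the strategy sets satisfy (C1) and the $c_j''$ are Lipschitz. It still applies if every firm maximizes its own unknown utility of profit, provided that utility has a positive derivative.

**Example 2.** On $[-1,1]^2$, let two players choose $s$ and $t$, with losses $st$ and $-e^{st}$. Then

$$A(s,t)=(t,-se^{st}),\qquad M(s,t)=(t,-s),\qquad\mathcal G(s,t)=|s|+|t|,$$

and the origin is the only solution. For constant weights $r_1,r_2>0$,

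$$r_1sA_1+r_2tA_2=st\,(r_1-r_2e^{st}).$$

This takes negative values arbitrarily near the origin, so no constant rescaling restores (3). For $r_1=r_2$ the expression is never positive. Hence the flow $\dot x=-Ax$ never moves closer to the solution while it stays in the interior. Both Algorithm 1 (almost surely) and Algorithm 2 converge to the origin.

## 6. Conclusions

On bounded product sets, a monotone variational inequality remains solvable at a dimension-free rate after each block is multiplied by an arbitrary unknown positive function. The rate for the gap is polynomial when the hidden operator has a Lipschitz derivative. When it is only Lipschitz continuous, fictitious play attains the order $1/\log n$, which is optimal for deterministic best-reply methods in infinite dimensions. Convergence of the iterates by a deterministic method needs a further assumption, such as strong monotonicity.

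Three questions remain open. We do not know whether the exponent $1/4$ is optimal. Theorem 3 does not apply to methods that observe the directions of the blocks, so a polynomial rate under (C1)–(C3) alone is not excluded. Finally, our proofs need the hidden operator to be monotone and do not cover a hidden operator that is only pseudomonotone.
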